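# Asymptotic Efficiency in Stochastic Approximation at a Sharp Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast Projected Stochastic Gradient Descent can converge, over all predetermined step sizes, on a given convex stochastic program with a sharp minimum and unbounded light-tailed noise. The answer depends on one exponent $V$, the value of a control problem on the tangent cone. Accuracy $\epsilon$ with confidence $1-\delta$ takes asymptotically $V^{-1}\log(1/\epsilon)\,[\log\log(1/\epsilon)+\log(1/\delta)]$ iterations. The best pathwise rate is $\exp(-(V+o(1))t/\log t)$, and the best mean error after $T$ iterations is $\exp(-(1+o(1))\sqrt{2VT})$. In particular, the step-decay bound of Law, Walton and Yang has the optimal order on every such problem. We also give an explicit upper bound on $V$ that holds for all preconditioners. For Gaussian noise the inverse noise covariance attains it, whereas the plain algorithm can miss it by an arbitrarily large factor in two dimensions.

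## 1 Introduction

We study stochastic gradient methods on objectives that grow linearly away from their minimizer. Law, Walton and Yang (2022) showed that the error then concentrates exponentially on the scale of the step size, so the normal approximation no longer describes what is achievable. They left open the theory of asymptotic optimality for this regime and suggested that it would be expressed through exponents (see their Remark 2 and Section 3.4). This paper gives such a theory for predetermined step sizes. Our lower bounds hold for each fixed problem and for arbitrary schedules, and their leading constants are attained.

The closest earlier work is as follows.

*Sharp Functions and Step Decay.* Without noise, geometric step sizes converge linearly (Goffin, 1977). With noise, the iteration bound
$$O\big(\log(1/\epsilon)\,[\log\log(1/\epsilon)+\log(1/\delta)]\big)$$
was obtained by Xu, Lin and Yang (2016) using shrinking domains, and by Davis, Drusvyatskiy and Charisopoulos (2019) using an ensemble method. Law, Walton and Yang (Theorem 5a) obtain it by halving the step size. Their Theorem 5b gives the pathwise rate $\exp(-ct/\log^2t)$, and Xu, Lin and Yang give mean error $\exp(-c\sqrt T)$. We show that neither the iterated logarithm nor the product form can be removed. We also improve $\log^2t$ to $\log t$ and find the optimal constant in all three statements.

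*Lower Bounds for Step Sizes.* Limits on step-size schedules are known for least squares (Ge et al., 2019) and for the last iterate on nonsmooth convex functions (Jain, Nagaraj and Netrapalli, 2019; Kornowski and Shamir, 2026). Van Parys (2026) finds the exact minimax failure exponent at a fixed accuracy for Lipschitz convex functions. As in that paper, we force failure under a tilted noise law and then change measure. These works concern classes with polynomial error. Here one problem is fixed, and the difficulty comes from the many scales that the iterates must cross.

*Asymptotic Optimality.* In smooth problems, efficiency is measured by a limiting covariance; see Polyak and Juditsky (1992) and, with constraints, Duchi and Ruan (2021). At a sharp minimum, Shapiro and Homem-de-Mello (2000) analyze sample average approximation through large deviations of sampled directional derivatives. The same derivatives enter our exponent, but the order in which deviations occur also matters.

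*Ruin and Annealing.* Our exponent is a quasi-potential in the sense of Freidlin and Wentzell (2012), and our upper bounds follow their excursion method. In one dimension it resembles the ruin exponent of a reserve that earns interest (Martin-Löf, 1986; Asmussen and Nielsen, 1995). The pathwise threshold is analogous to the critical cooling schedule of Hajek (1988).

Two arguments make an exact answer possible in general. Convexity of the sample losses lets us compare the iterates with a controlled gradient flow, even though the law of the gradient may be discontinuous in the state. Averaging a near-optimal deviation over all scales then shows that no schedule has a better exponent than geometric decay.

### 1.1 Organization

Section 2 gives the setting. Section 3 states the results and Section 4 proves them, with two technical lemmas deferred to the Appendix. Section 5 contains examples.

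## 2 Problem setting and initial assumptions

*Basic Notation.* We write $|\cdot|$ for the Euclidean norm. The samples $\omega_0,\omega_1,\dots$ are independent with law $\mu$, and $\mathcal F_t$ is generated by $\omega_0,\dots,\omega_{t-1}$. The relative entropy of a law $\nu$ with respect to $\mu$ is $D(\nu)$. We often use the Donsker–Varadhan inequality
$$\mathbb E_\nu Y\le D(\nu)+\log\mathbb E e^{Y}.\tag{1}$$

*Optimization Notation.* We minimize $l(x)=\mathbb Ef(x,\omega)$ over a compact convex set $\mathcal X\subset\mathbb R^d$. We place the minimizer at $0$ and normalize $f(0,\omega)=0$. The directional derivative of $f(\cdot,\omega)$ at $x$ in direction $v$ is $f'(x,\omega;v)$.

*Stochastic Iterations.* From a fixed $x_0\in\mathcal X\setminus\{0\}$, Projected Stochastic Gradient Descent (PSGD) sets
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\alpha_tc_t),\qquad c_t\in\partial f(x_t,\omega_t),$$
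using a fixed measurable choice of subgradient. A *schedule* is any deterministic sequence $\alpha_t\ge0$. It need not be monotone, and it may be chosen with full knowledge of the problem.

**Assumption 1 (Convexity and Moments).** Each $f(\cdot,\omega)$ is convex and $L(\omega)$-Lipschitz on $\mathbb R^d$, and $\mathbb Ee^{\lambda L}<\infty$ for all $\lambda$. We write $L_t=L(\omega_t)$.

**Assumption 2 (Sharpness).** For some $\kappa>0$, $l(x)\ge\kappa|x|$ on $\mathcal X$.

**Assumption 3 (Unbounded Noise).** For every $K>0$,
$$\pi(K):=\inf_{x\in\mathcal X,\ |v|=1}\mathbb P\big(f'(x,\omega;v)\le-K\big)>0.$$

These assumptions hold throughout. They imply Conditions (D1) and (D2) of Law, Walton and Yang. They cover *additive noise*, $f(x,\omega)=l(x)-\langle\xi,x\rangle$, when $l$ is sharp, convex and Lipschitz and $\xi$ is a centered nondegenerate Gaussian vector. They also allow state-dependent noise.

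## 3 Main Results

### 3.1 Informal description of the main result

Let $A_t$ be the sum of the step sizes still to be taken. The iterate can travel only a further distance of order $A_t$. If $|x_t|/A_t$ becomes too large, the optimum is out of reach.

Suppose a schedule uses $m$ iterations to reduce $A_t$ by a factor $e$. An escape during these iterations is a large deviation, with probability about $e^{-Vm}$. There are $\log(1/\epsilon)$ such reductions, so we need $\log(1/\epsilon)e^{-Vm}\le\delta$. This heuristic gives Theorem 1.

### 3.2 The Escape Exponent

Let $\mathcal C$ be the closure of $\bigcup_{\lambda>0}\lambda\mathcal X$, and let $\mathcal N_{\mathcal C}(y)$ be its normal cone at $y$. Put
$$H(v,\omega)=f'(0,\omega;v),\qquad h_\nu(v)=\mathbb E_\nu H(v,\omega).$$
If $D(\nu)<\infty$, then $h_\nu$ is sublinear and $\mathbb E_\nu L$-Lipschitz.

An *$n$-control* is a family $(\nu_s)_{s\ge0}$ of laws with finite relative entropy that is constant on each interval $[j/n,(j+1)/n)$ and equals $\mu$ for large $s$. A *control* is an $n$-control for some $n$. Its cost is $J(\nu)=\int_0^\infty D(\nu_s)\,ds$. Its *path* $y=y^{z,\nu}$ from $z\in\mathcal C$ solves
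$$\dot y(s)\in-e^{-s}\big(\partial h_{\nu_s}(y(s))+\mathcal N_{\mathcal C}(y(s))\big),\qquad y(0)=z.\tag{2}$$
The *escape exponent* is
$$V=\inf\{J(\nu):\ y^{0,\nu}(\infty)\neq0\}.$$
Theorem 3 shows that $0<V<\infty$.

Let $T(\epsilon,\delta)$ be the least $T$ for which some schedule has $\mathbb P(|x_T|>\epsilon)\le\delta$.

**Theorem 1.** *As $\epsilon\to0$ and $\delta\to0$, at any relative speed,*
$$T(\epsilon,\delta)=\frac{1+o(1)}{V}\,\log\frac1\epsilon\,\Big[\log\log\frac1\epsilon+\log\frac1\delta\Big].$$

A short phase of constant steps followed by geometric decay comes arbitrarily close to this constant. Since the limit is joint, the iterated logarithm is also necessary for every sufficiently small fixed $\delta$.

### 3.3 Pathwise and Mean Convergence

**Theorem 2.** *a) Every infinite schedule with positive steps satisfies*
$$\limsup_{t\to\infty}\frac{\log t}{t}\log|x_t|\ge-V\quad\text{almost surely.}$$
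*For each $V'<V$ and $\delta>0$, some such schedule makes this upper limit at most $-V'$ with probability at least $1-\delta$.*

*b) For every $p>0$, as $T\to\infty$,*
$$\inf_{\alpha_0,\dots,\alpha_{T-1}\ge0}\mathbb E|x_T|^p=\exp\Big(-(1+o(1))\sqrt{2pVT}\Big).$$

In particular, no schedule with positive steps has a positive probability of converging at a rate $e^{-ct}$.

**Remark 1 (Scope).** Some condition on the noise is needed, since the noiseless method converges linearly. The restriction to small $\delta$ is also needed: on a linear program with Gaussian costs, one step lands on the optimal vertex with positive probability. Finally, these are limits on predetermined steps, not on the information in the samples. Noisy bisection in one dimension needs only $O(\log(1/\epsilon)+\log(1/\delta))$ queries (Burnashev and Zigangirov, 1974).

### 3.4 An Efficiency Bound

For an invertible matrix $B$, we may run PSGD on $f(B\,\cdot,\omega)$ over $B^{-1}\mathcal X$. This amounts to using the direction $BB^\top c_t$ and projecting in the matching norm. Theorems 1 and 2 apply to this algorithm with an exponent $V_B$.

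For $v\in\mathcal C\setminus\{0\}$, let $\Lambda_v(\theta)=\log\mathbb Ee^{-\theta H(v,\omega)}$. This convex function has negative slope at zero and tends to infinity. It therefore has a unique positive root $\theta_v$, the Lundberg exponent in direction $v$. Define
$$W(v)=-\int_0^{\theta_v}\frac{\Lambda_v(\theta)}{\theta}\,d\theta,\qquad \bar V=\inf_{v\in\mathcal C\setminus\{0\}}W(v).$$

**Theorem 3.** *a) For every invertible $B$, $0<V_B\le\bar V$.*

*b) We have $V=\bar V$ if $d=1$, or if some unit vector $v_*\in\mathcal C$ has $\Lambda_{v_*}\ge\Lambda_v$ on $[0,\infty)$ for all unit vectors $v\in\mathcal C$.*

*c) Suppose the noise is additive with covariance $\Sigma$, and $\Sigma^{-1/2}\xi$ is rotation invariant. Then $V_B=\bar V$ for $B=\Sigma^{-1/2}$. For Gaussian noise,*
$$\bar V=\min_{v\in\mathcal C\setminus\{0\}}\frac{l'(0;v)^2}{v^\top\Sigma v}.\tag{3}$$

In part c), the optimal preconditioner $\Sigma^{-1}$ depends on neither the objective nor the constraints. This differs from the smooth theory, where the optimal gain is the inverse Hessian. Section 5 shows that $V/\bar V$ can be arbitrarily small without preconditioning.

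### 3.5 Momentum and Averaging

On symmetric problems, $\bar V$ bounds a larger class of algorithms. A *linear method* queries an arbitrary $\mathcal F_t$-measurable point at time $t$, receives a stochastic subgradient $c_t$, and returns
$$\hat x=x_0-P\sum_{t<T}\beta_tc_t.$$
Here the $\beta_t$ are deterministic real numbers and $P$ is a fixed invertible matrix. This includes momentum, Polyak–Ruppert averaging, mini-batches and scheduled restarts.

**Theorem 4.** *Consider unconstrained minimization of a norm $l$ with symmetric additive noise. The lower bounds of Theorems 1 and 2b) hold for linear methods, with $\bar V$ in place of $V$.*

For Gaussian noise, these devices therefore cannot improve the exponent attained in Theorem 3c).

## 4 Proofs

We first study the paths (2) and relate them to the iterates. We then prove the lower and upper bounds. The proof of Theorem 3, which gives $0<V<\infty$, does not depend on those bounds.

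### 4.1 Controlled paths

We use a standard result of Brezis (1973, Chapter III). If $\phi$ is a proper lower semicontinuous convex function and $\partial\phi(z)\ne\emptyset$, then $\dot y\in-\partial\phi(y)$ has a unique Lipschitz solution from $z$. Its speed is at most the least norm in $\partial\phi(z)$, and it is nonexpansive in $z$.

Apply this to $h_\nu$ plus the convex indicator of $\mathcal C$, in the time variable $1-e^{-s}$. It follows that (2) has a unique solution, which is nonexpansive in $z$ and has $|\dot y|\le e^{-s}\mathbb E_{\nu_s}L$. By sublinearity, every $q\in\partial h_\nu(y)+\mathcal N_{\mathcal C}(y)$ satisfies
$$\langle q,y\rangle=h_\nu(y),\qquad\langle q,v\rangle\le h_\nu(v)\quad(v\in\mathcal C).\tag{4}$$
Homogeneity lets us *restart* a path: $s\mapsto e^{s_0}y(s_0+s)$ solves (2) for the shifted control.

Write the uncontrolled path ($\nu_s\equiv\mu$) as $\Phi_{1-e^{-s}}z$, where $(\Phi_\tau)$ is the gradient flow. We have $h_\mu=l'(0;\cdot)\ge\kappa|\cdot|$ on $\mathcal C$. By (4), $|\Phi_\tau z|$ decreases at rate at least $\kappa$ until it reaches zero, where it stays.

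**Lemma 1.** *Let $C_0=\log(1/\pi(2))$. For each unit vector $v\in\mathcal C$ and $\beta\in[0,1]$, there is a law $\nu$ with $D(\nu)\le C_0$ under which the path from $rv$, $r\geq0$, is $(r+\beta(1-e^{-s}))v$.*

*Proof.* Choose a measurable subgradient $g(\omega)$ of $H(\cdot,\omega)$ at $v$. Then $|g|\le L$ and $\langle g,\theta\rangle\le H(\theta,\omega)$ for all $\theta$. Assumption 3 gives
$$\Gamma(\theta):=\log\mathbb Ee^{-\langle\theta,g+\beta v\rangle}\ge|\theta|-C_0.$$
So the smooth function $\Gamma$ has a minimizer $\theta_*$. Let $d\nu\propto e^{-\langle\theta_*,g\rangle}d\mu$. Then $\mathbb E_\nu g=-\beta v$ and $D(\nu)=-\Gamma(\theta_*)\le C_0$. Since $\mathbb E_\nu g\in\partial h_\nu(rv)$ for all $r\ge0$, the stated path solves (2). ∎

The case $\beta=0$ holds the path still. Given a rational $s_1>0$, choose an integer $b_1$ with $1-e^{-b_1}>e^{-s_1}$. Call $z$ *slow* if $\Phi_{1-e^{-b_1}}z\neq0$. Holding a slow point during $[0,s_1)$ and then using $\mu$ costs at most $C_0s_1$, and gives
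$$|y(\infty)|=|\Phi_{e^{-s_1}}z|\ge\kappa(1-e^{-b_1}-e^{-s_1})>0.\tag{5}$$

**Lemma 2.** *For $0<a<V$ there are $\rho\in(0,1]$ and $b\in\mathbb N$ such that every path with $|y(0)|\le\rho$ and $J(\nu)\le a$ has $e^i|y(i)|\le\rho/2$ for some $i\in\{1,\dots,b\}$.*

*Proof.* We first compare a path $y$ with the uncontrolled path $\tilde y$ from the same point. By (4),
$$\tfrac12\tfrac{d}{ds}|y-\tilde y|^2\le e^{-s}\big[(h_{\nu_s}-h_\mu)(\tilde y)-(h_{\nu_s}-h_\mu)(y)\big]\le e^{-s}|y-\tilde y|\int L\,d|\nu_s-\mu|.$$
Split the last integral at $L=K$, and use Pinsker's inequality and (1). If the cost incurred up to time $s$ is $J_s$, we obtain
$$|y(s)-\tilde y(s)|\le\inf_{K>0}\Big\{K\sqrt{2J_s}+J_s+2\log\mathbb Ee^{L\mathbf 1\{L>K\}}\Big\}.\tag{6}$$
The right side tends to zero with $J_s$.

Choose a rational $s_1\in(0,1]$ with $a+2C_0s_1<V$. Set $\rho=s_1$ and $b=Nb_1$, and suppose the conclusion fails. Some interval $[ib_1,(i+1)b_1)$ with $0\le i<N$ has cost at most $a/N$. The path restarted from $z=e^{ib_1}y(ib_1)$ has norm greater than $e^{-b_1}\rho/2$ at time $b_1$. By (6), $z$ is slow if $N$ is large, and the required $N$ does not depend on the path.

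Now start from zero. Since $\rho\le e^{s_1}-1$, Lemma 1 steers the path to $e^{-s_1}y(0)$ at time $s_1$. Next follow $\nu$ for time $ib_1$, hold for time $s_1$, and then use $\mu$. By restarting and (5), the endpoint is nonzero. The cost is at most $a+2C_0s_1<V$, a contradiction. ∎

### 4.2 From iterates to paths

Write a schedule as $\alpha_t=A_t-A_{t+1}$ with $A_t>0$, and put
$$u_t=\log(1/A_t),\qquad k(u)=\min\{t:u_t\ge u\}.$$
A *window* is an interval $[u,u+b]$ traversed by $(u_t)$. For $0\le j<nb$, define
$$I_j=\{t:\ j/n\le u_t-u<(j+1)/n\},\qquad\hat\alpha_t=e^u\alpha_t,\qquad\tau_j=e^{-j/n}-e^{-(j+1)/n}.$$
Given a finite-dimensional statistic $Z(\omega)$ and $\zeta>0$, we say the samples in the window *match* an $n$-control $\nu$ if
$$\Big\|\sum_{t\in I_j}\hat\alpha_tZ(\omega_t)-\tau_j\,\mathbb E_{\nu_{j/n}}Z\Big\|_\infty\le\zeta\qquad(0\le j<nb).$$

**Lemma 3.** *Fix $a,M,\gamma>0$ and $b\in\mathbb N$, and let $R=M+a+\log\mathbb Ee^L+1$. For every sufficiently large $n$, there are $\zeta>0$, $u_*$ and a statistic $Z$ with $\|Z\|_\infty\le2L$ for which the following holds.*

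*Suppose $u\ge u_*$, the point $z=e^ux_{k(u)}$ has $|z|\le M$, and the samples match an $n$-control $\nu$ with $J(\nu)\le a$. Then*
$$\big|e^ux_{k(u+j/n)}-y^{z,\nu}(j/n)\big|\le\gamma\qquad(0\le j\le nb),$$
*and $e^u|x_t|\le R$ for $k(u)\le t\le k(u+b)$.*

This deterministic lemma is proved in the Appendix.

### 4.3 Lower bounds in Theorems 1 and 2

Fix $\epsilon$, $T$ and a schedule. Set
$$A_t=\epsilon+\sum_{s=t}^{T-1}\alpha_s,\qquad U=u_T=\log(1/\epsilon),\qquad M=1+2\mathbb EL.$$
Let $\sigma$ be the first $t\le T$ with $|x_t|>MA_t$, or infinity if there is none. Since $|x_T-x_t|\le\sum_{s=t}^{T-1}\alpha_sL_s$, Markov's inequality gives
$$\mathbb P(|x_T|>A_\sigma\mid\mathcal F_\sigma)\ge\tfrac12\quad\text{on }\{\sigma\le T\}.\tag{7}$$
We first show that a reliable schedule cannot skip scales.

**Lemma 4.** *There is $\rho_0>0$ such that, for each $\chi\in(0,1)$, some $\delta_0\in(0,1/4)$ has the following property. If $\mathbb P(|x_T|>\epsilon)\le\delta_0$, then $\alpha_t\le\chi A_{t+1}$ whenever $MA_{t+1}<\rho_0$.*

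*Proof.* Take a nonzero $w$ in the relative interior of $\mathcal X$, and let $v=w/|w|$. Choose $\rho_0$ so that $w+x\in\mathcal X$ for all $x\in\mathcal X$ with $|x|<\rho_0$. Put $K=M/\chi$.

If $|x_t|\ge2K\alpha_t$, then $|x_{t+1}|\ge K\alpha_t$ on the event $L_t\le K$. This event has probability at least $1/2$.

If $|x_t|<2K\alpha_t$, consider the event $\langle c_t,v\rangle\le-3K$, which has conditional probability at least $\pi(3K)$. On it, either $|x_{t+1}|\ge\rho_0$, or the projection inequality at $w+x_{t+1}$ gives
$$\langle x_{t+1},v\rangle\ge\langle x_t-\alpha_tc_t,v\rangle\ge K\alpha_t.$$

Thus $|x_{t+1}|\ge\min(K\alpha_t,\rho_0)$ with probability at least $\pi_0=\min(1/2,\pi(3K))$. A step violating the conclusion gives $\mathbb P(\sigma\le T)\ge\pi_0$. By (7), we may take $\delta_0=\pi_0/4$. ∎

**Proposition 1.** *For $V'>V$, there are $\delta_0\in(0,1/4)$, $u_*$, $b\in\mathbb N$ and a function $\psi\ge0$ with $\int_{\mathbb R}\psi\le V'$ that have the following property. If $\mathbb P(|x_T|>\epsilon)\le\delta_0$ and $\max(u_0,u_*)\le u\le U-b$, then $u_{k(u+b)}\le u+b+1$ and*
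$$\mathbb P\big(\sigma\le k(u+b)\mid\mathcal F_{k(u)}\big)\ge\tfrac14e^{-\Psi(u)},\qquad\Psi(u):=\sum_{t<T}\psi(u_t-u).$$
*None of $\delta_0,u_*,b,\psi$ depends on $x_0$, $\epsilon$, $T$ or the schedule.*

*Proof.* Choose $\eta\in(0,1/2)$ with $(V+2\eta)/(1-\eta)\le V'$. Take a control $\nu^*$ of cost at most $V+\eta$ with $y^{0,\nu^*}(\infty)\ne0$. Choose a rational $s_1>0$ with $C_0s_1\le\eta$, and a corresponding $b_1$.

Assign a control to each $z\in\mathcal C$ as follows. If $z$ is slow, use the control in (5). Otherwise use $\mu$ until time $b_1$, when the path is at zero, and then use $\nu^*$. In both cases $|y(\infty)|\ge3\gamma$ for some $\gamma>0$ independent of $z$, and
$$D(\nu_s)\le\psi_0(s):=C_0\mathbf 1\{0\le s<s_1\}+D(\nu^*_{s-b_1})\mathbf 1\{s\ge b_1\}.$$
Note that $\int\psi_0\le V+2\eta$.

Keep only the controls assigned to a finite $\gamma$-net of $\{z\in\mathcal C:|z|\le M\}$. Choose $b$ so large that they all equal $\mu$ after time $b$ and $Me^{-b}<\gamma$. Paths are nonexpansive in $z$, and their norms do not increase after time $b$. Hence every $z\in\mathcal C$ with $|z|\le M$ has a retained control with $|y^{z,\nu}(b)|\ge2\gamma$.

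Apply Lemma 3 with $a=V'$ and a large $n$ for which all retained controls are $n$-controls. Increase $u_*$ beyond $\log(M/\rho_0)$.

The probability bound is trivial on $\{\sigma\le k(u)\}$. Otherwise $z=e^ux_{k(u)}$ has norm at most $M$. Condition on $\mathcal F_{k(u)}$, choose a retained control $\nu$ for $z$, and let $E$ be the event that the samples match it. On $E$,
$$|x_{k(u+b)}|\ge\gamma e^{-u}>MA_{k(u+b)},$$
so $\sigma\le k(u+b)$.

It remains to bound $\mathbb P(E)$. Let $\mathbb Q$ make the samples in the window independent, with $\omega_t\sim\nu_{u_t-u}$. Take $\delta_0$ from Lemma 4 for a small $\chi$. Then $0\le u_{k(u')}-u'\le\chi$ throughout the window, which proves the first assertion. Moreover, $\hat\alpha_t\le\chi$ in the window and $|\sum_{I_j}\hat\alpha_t-\tau_j|\le\chi$.

Only finitely many laws are involved, and $Z$ is integrable under each by (1). Truncation and Chebyshev's inequality therefore give $\mathbb Q(E)\ge1-\eta$ for small $\chi$, uniformly over schedules. The data processing inequality now yields
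$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\log2+\sum_{t<T}\psi_0(u_t-u).$$
The result follows with $\psi=\psi_0/(1-\eta)$. ∎

The function $\psi$ does not depend on the schedule. Therefore, wherever the iterations are placed,
$$\int_{\mathbb R}\Psi(u)\,du\le V'T.\tag{8}$$

*Proof of the lower bound in Theorem 1.* Suppose $\mathbb P(|x_T|>\epsilon)\le\delta\le\delta_0$. Put $\bar u=\max(u_0,u_*)$ and $N=\lfloor(U-\bar u)/b\rfloor-1$, and suppose $N\geq1$. By (8), some offset $r\in[0,b]$ satisfies
$$\sum_{i=0}^{N-1}\Psi(\bar u+r+ib)\le V'T/b.$$
Apply Proposition 1 successively to these disjoint windows. With (7) and Jensen's inequality, this gives
$$1-2\delta\le\mathbb P(\sigma>T)\le\exp\Big(-\frac N4e^{-V'T/(bN)}\Big).$$
Since $-\log(1-2\delta)\le4\delta$,
$$V'T\ge bN\log\frac{N}{16\delta}.\tag{9}$$
By (7) we also have $\sigma\ne0$, so $u_0\le\log(M/|x_0|)$. Hence $bN=U-O(1)$, uniformly over the schedules considered. Let $\epsilon\to0$ and then $V'\downarrow V$. ∎

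*Proof of the lower bound in Theorem 2a).* Take $V<V'<V''$ and $\epsilon_t=\exp(-V''t/\log t)$. Suppose that, for some $t_1$, the event $\{|x_t|\le\epsilon_t\text{ for all }t\ge t_1\}$ has positive probability.

By Lévy's zero–one law and the Markov property, there are a time $t_0\ge t_1$ and a state from which the algorithm, restarted at $t_0$, has $\mathbb P(|x_T|>\epsilon_T)\le\delta_0$ for every $T>t_0$. For the restarted schedule, $u_0\le\log(1/\alpha_{t_0})$ uniformly in $T$. Thus (9), with $U=V''T/\log T$, gives $V'T\ge(V''-o(1))T$. This is a contradiction. Let $V''\downarrow V$ along a sequence. ∎

*Proof of the lower bound in Theorem 2b).* Take $V<V'<V''$, $U=\sqrt{2V''T/p}$ and $\epsilon=e^{-U}$. Suppose $\mathbb E|x_T|^p\le\delta_0\epsilon^p$. Then Proposition 1 applies, and $\bar u$ is bounded as above. For $\bar u\le u\le U-b$, (7) gives
$$\delta_0e^{-pU}\ge\mathbb E|x_T|^p\ge\tfrac18e^{-p(u+b+1)-\Psi(u)}.$$
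So $\Psi(u)\ge p(U-u)-O(1)$. Integrating and using (8),
$$V'T\ge pU^2/2-O(U)=V''T-O(\sqrt T).$$
This fails for large $T$. Hence every schedule has $\mathbb E|x_T|^p>\delta_0e^{-\sqrt{2pV''T}}$. ∎

### 4.4 Upper bounds in Theorems 1 and 2

We begin each schedule with the following initial phase. The proof is in the Appendix.

**Lemma 5.** *For every $r>0$ there are $A,c>0$ such that, for all large $N$, taking $N$ steps of size $A/N$ gives $\mathbb P(|x_N|>r)\le e^{-cN}$.*

We then reset time to zero and use a *staged schedule*. It starts at $u_0=u_*$, and stage $i\geq 0$ consists of $m_i$ steps with $u_{t+1}-u_t=1/m_i$. Constant $m_i$ gives geometric decay.

**Proposition 2.** *For $0<V'<V$, there are $n,b\in\mathbb N$ and constants $u_*$, $\rho>0$, $C\ge1$ with the following property. Let the $m_i$ be positive multiples of $n$, and suppose $|x_0|\le\rho e^{-u_*}$. There are events $\mathcal B_i$, depending only on the samples, with*
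$$\mathbb P(\mathcal B_i)\le C\exp\Big(-V'\min_{i\le i'<i+b}m_{i'}\Big).$$
*Outside $\mathcal B_0\cup\dots\cup\mathcal B_i$, we have $|x_t|\le Ce^{-i}$ throughout stage $i$, including its endpoint.*

*Proof.* Choose $a\in(V',V)$ and take $\rho,b$ from Lemma 2. Apply Lemma 3 with $M=1$, $\gamma=\rho e^{-b}/2$, and $n$ so large that $ae^{-1/n}\ge V'$. Let $\mathcal B_i$ be the event that the samples in $[u_*+i,u_*+i+b]$ match no $n$-control of cost at most $a$.

Call $i$ a *return* if $|x_{k(u_*+i)}|\le\rho e^{-u_*-i}$. Zero is a return. If $i$ is a return and $\mathcal B_i$ does not occur, Lemmas 2 and 3 give another return among $i+1,\dots,i+b$. They also give $|x_t|\le Re^{-u_*-i}$ in that window. Outside $\mathcal B_0\cup\dots\cup\mathcal B_i$, the window of the last return at or before $i$ therefore contains stage $i$. This proves the bound on $|x_t|$.

To bound $\mathbb P(\mathcal B_i)$, put $m'=e^{-1/n}\min_{i\le i'<i+b}m_{i'}$. The weights $w_t=\hat\alpha_t/\tau_j$, $t\in I_j$, sum to one and are at most $n/m'$. Let $\bar Z_j=\sum_{t\in I_j}w_tZ(\omega_t)$, and define
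$$\mathcal K=\Big\{(\mathbb E_{\nu_j}Z)_{j<nb}:\ \tfrac1n\textstyle\sum_jD(\nu_j)\le a\Big\}.$$
This set is convex, and it is bounded by (1). So finitely many of its supporting half-spaces have an intersection lying within distance $\zeta/2$ of $\mathcal K$. On $\mathcal B_i$, the vector $\bar Z$ lies outside one of them.

Fix one such half-space, with outer normal $(\theta_j)$, and write
$$S=\frac1n\sum_j\langle\theta_j,\bar Z_j\rangle,\qquad\Gamma(\lambda)=\frac1n\sum_j\log\mathbb Ee^{\lambda\langle\theta_j,Z\rangle}.$$
The event of lying outside it is $\{S>s_*\}$, where $s_*$ is the supremum of this linear functional on $\mathcal K$. Since $m'w_t/n\le1$, independence and Jensen's inequality give $\mathbb Ee^{m'\lambda S}\le e^{m'\Gamma(\lambda)}$.

The laws $d\nu_j\propto e^{\lambda\langle\theta_j,Z\rangle}d\mu$ have cost $\lambda\Gamma'(\lambda)-\Gamma(\lambda)$. If this cost equals $a$ at some $\lambda>0$, then $s_*\ge\Gamma'(\lambda)$, and Chernoff's bound gives $\mathbb P(S>s_*)\le e^{-m'a}$. Otherwise the cost stays below $a$, and
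$$s_*\ge\Gamma'(\infty)=\frac1n\sum_j\operatorname{ess\,sup}\langle\theta_j,Z\rangle\ge S\quad\text{almost surely.}$$
A union bound over the half-spaces completes the proof. ∎

In each proof below, the initial phase uses $r=\rho e^{-u_*}$.

*Proof of the upper bound in Theorem 1.* The initial phase fails with probability at most $\delta/2$ after $O(\log(1/\delta))$ steps. Run stages $0,\dots,N$, where $N=\lceil\log(C/\epsilon)\rceil$. Let every $m_i$ be the least multiple $m$ of $n$ with $C(N+1)e^{-V'm}\le\delta/2$. Proposition 2 gives the required accuracy and confidence. The number of steps is $(1+o(1))U\log(U/\delta)/V'$, where $U=\log(1/\epsilon)$. Let $V'\uparrow V$. ∎

*Proof of the upper bound in Theorem 2a).* Use the same initial phase. Let $m_i$ be the least positive multiple of $n$ with
$$Ce^{-V'm_i}\le\frac{\delta}{6(i+2)\log^2(i+2)}.$$
These bounds sum to less than $\delta/2$. The $m_i$ are nondecreasing with $m_i\sim(\log i)/V'$. Thus iteration $t$ lies in stage $i\sim V't/\log t$, and Proposition 2 gives the claim. ∎

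*Proof of the upper bound in Theorem 2b).* Take $0<V''<V'<V$. Use $O(N)$ initial steps, with failure probability at most $e^{-pN}$. For every $i$, let $m_i$ be the least positive multiple of $n$ with $V''m_i\ge p(N-i)$, and run stages $0,\dots,N$. This takes $T=pN^2/(2V'')+O(N)$ steps.

Suppose the initial phase succeeds and $\mathcal B_i$, $i\le N$, is the first bad event. Then
$$|x_T|\le Y_i:=O(e^{-i})+\sum_{t\ge k(u_*+i)}\alpha_tL_t.$$
By Minkowski's inequality, each fixed $L^q$ norm of $Y_i$ is $O(e^{-i})$. Hölder's inequality gives
$$\mathbb E[Y_i^p\mathbf 1_{\mathcal B_i}]\le O(e^{-pi})\,\mathbb P(\mathcal B_i)^{V''/V'}=O(e^{-pN}).$$
Failure of the initial phase contributes $O(e^{-pN})$ because $\mathcal X$ is bounded. So does the case with no bad event. Hence $\mathbb E|x_T|^p=O(Ne^{-pN})$. Pad with zero steps for other horizons, and let $V''\uparrow V$. ∎

### 4.5 Proof of Theorem 3

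A change of variables replaces $W(v)$ by $W(Bv)$ and $\mathcal C$ by $B^{-1}\mathcal C$. It leaves $\bar V$ unchanged, so it suffices to prove a) for $B=I$.

Fix $v\in\mathcal C\setminus\{0\}$ and $\theta>\theta_v$. Let $d\nu_s\propto\exp(-\theta e^{-s}H(v,\omega))\,d\mu$. Substituting $\lambda=\theta e^{-s}$ gives
$$-\int_0^\infty e^{-s}h_{\nu_s}(v)\,ds=\frac{\Lambda_v(\theta)}\theta>0,\qquad J(\nu)=\Lambda_v(\theta)-\int_0^\theta\frac{\Lambda_v(\lambda)}\lambda\,d\lambda.$$
Replace $\nu_s$ by $\nu_{\lfloor ns\rfloor/n}$ for $s<n$, and by $\mu$ for $s\ge n$. Both integrals converge as $n\to\infty$, by dominated convergence. Taking $\theta$ close to $\theta_v$, we obtain controls with cost arbitrarily close to $W(v)$ and
$$-\int_0^\infty e^{-s}h_{\nu_s}(v)\,ds>0.\tag{10}$$
By (4), $\langle y^{0,\nu}(\infty),v\rangle$ is at least the left side of (10). Thus $V\le\bar V$.

Conversely, take any path from zero with nonzero endpoint. Restart it at its last zero, which does not increase the cost, and put $v(s)=y(s)/|y(s)|$. By (4),
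$$0<|y(\infty)|=-\int_0^\infty e^{-s}h_{\nu_s}(v(s))\,ds.$$
For $\theta>0$, apply (1) with $Y=-\theta e^{-s}H(v(s),\omega)$ and integrate. This gives
$$J(\nu)\ge-\int_0^\infty\Lambda_{v(s)}(\theta e^{-s})\,ds.\tag{11}$$
For unit vectors $v\in\mathcal C$ and $0\le\lambda\le1$, we have $\Lambda_v(\lambda)\le-\kappa\lambda+\lambda^2\mathbb E[L^2e^L]$. A small $\theta$ in (11) therefore shows that $V>0$. This proves a).

For b), if $d=1$ then $v(s)$ is a constant $v$, and we take $\theta=\theta_v$ in (11). In the other case, bound $\Lambda_{v(s)}$ by $\Lambda_{v_*}$ and take $\theta=\theta_{v_*}$. Either way, $J(\nu)\ge\bar V$.

For c), the noise is rotation invariant after the change of variables. For unit vectors $v$ we then have $\Lambda_v(\theta)=-\theta h_\mu(v)+\Lambda(\theta)$, with $\Lambda$ independent of $v$. A minimizer of $h_\mu$ over the unit vectors of $\mathcal C$ satisfies b). For Gaussian noise in the original coordinates, $\Lambda_v(\theta)=-\theta l'(0;v)+\theta^2v^\top\Sigma v/2$. Integration gives (3). ∎

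### 4.6 Proof of Theorem 4

Fix $V'>\bar V$. Section 4.5 provides a vector $v$ and a control $\nu$ of cost less than $V'$ satisfying (10). Perturb and rescale $v$, preserving (10), so that $\langle v,P^{-1}x_0\rangle\ne0$ and $|P^{-\top}v|=1$. Define
$$\tilde x_t=\langle v,P^{-1}x_0\rangle-\sum_{s<t}\beta_s\langle v,c_s\rangle.$$
Then $|\hat x|\ge|\tilde x_T|$. Put $\alpha_t=|\beta_t|$ and absorb the sign of $\beta_t$ into $\xi_t$, which preserves its law. We obtain
$$\tilde x_{t+1}=\tilde x_t+\alpha_t(\langle v,\xi_t\rangle-g_t),\qquad|g_t|\le l(v).$$

The relevant proofs in Section 4.3 use the recursion in three places, which we check for $\tilde x$.

1. Inequality (7) holds with $L_t=l(v)+|\langle v,\xi_t\rangle|$.
2. Lemma 4 holds with any $\rho_0$. Indeed, $|\tilde x_{t+1}|\ge K\alpha_t$ whenever $\langle v,\xi_t\rangle$ has the sign of $\tilde x_t$ and magnitude at least $K+l(v)$. Here zero counts as positive.
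3. Matching forces escape. Use $\nu$ if $\tilde x_{k(u)}\ge0$, and its reflection under $\xi\mapsto-\xi$ otherwise. Both have entropy profile $\psi_0(s)=D(\nu_s)$. Let $2\gamma$ be the left side of (10). Choose $b$ beyond the end of the control, with $Me^{-b}<\gamma$. For $Z=(\langle v,\xi\rangle,1)$ and small $\zeta$, matching gives
$$e^u|\tilde x_{k(u+b)}|\ge-\int_0^be^{-s}h_{\nu_s}(v)\,ds-nb(1+l(v))\zeta\ge\gamma.$$

The change of measure, with $\eta$ small enough that $J(\nu)/(1-\eta)\le V'$, now proves Proposition 1 for $\tilde x$. Both lower bounds follow from (8) as before. ∎

## 5 Applications and Examples

**Isotropic Gaussian Noise.** For additive noise $N(0,\varsigma^2I)$, Theorem 3 gives $V=\kappa^2/\varsigma^2$, where $\kappa$ is the best constant in Assumption 2.

**The Probability Simplex.** Law, Walton and Yang simulate a linear objective on the simplex, with costs $N(\bar c,I)$ and $\bar c_1<\bar c_2<\cdots$. The cone $\mathcal C$ is generated by the vectors $e_i-e_1$. Hence $\kappa=(\bar c_2-\bar c_1)/\sqrt2$ and $V=(\bar c_2-\bar c_1)^2/2$. The best mean error over all schedules is
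$$\exp\big(-(1+o(1))(\bar c_2-\bar c_1)\sqrt T\big).$$

**An Inefficient Instance.** The one-dimensional exponents $W(v)$ can greatly overestimate $V$. Let $\mathcal X$ be the unit disc, let $\beta\in(0,1/2]$ be rational, and take additive noise with
$$l(x)=\max\{|x_1|,\ \beta^2|x_2|,\ 2x_1+\beta x_2\},\qquad\xi\sim N\big(0,\operatorname{diag}(1,\beta^4)\big).$$

**Proposition 3.** *For this problem, $\bar V\ge1/2$ and $V\le9\beta/2$.*

*Proof.* Since $l(v)^2\ge(v_1^2+\beta^4v_2^2)/2$, the first bound follows from (3).

For the second, shift the mean of $\xi$ to $(3,0)$ during $[0,\beta)$. This costs $9\beta/2$. The third term of $l$ is active on the ray through $(1,-\beta)$, so the path during this time is $y(s)=(1-e^{-s})(1,-\beta)$. Every subgradient of $l$ has second coordinate at least $-\beta^2$. Therefore
$$y_2(\infty)\le-\beta(1-e^{-\beta})+\beta^2e^{-\beta}<0.\qquad∎$$

A brief deviation in the noisy coordinate displaces the other coordinate, where recovery is slow. By Theorems 1 and 3, optimally tuned PSGD needs asymptotically at least $1/(9\beta)$ times as many iterations as its preconditioned version.

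## 6 Conclusions

One exponent determines the optimal high-probability, pathwise and mean performance of PSGD with predetermined steps at a sharp minimum. Under our assumptions, the step-decay complexity of Law, Walton and Yang can be improved only in its constant, and that constant is $1/V$.

Our proofs use unbounded noise with all exponential moments, so they do not give exact constants for bounded or merely sub-exponential noise. It also remains open whether some preconditioner always attains $\bar V$, and whether time-varying matrix gains can exceed it.

## Appendix: Technical Lemmas

### A.1 Proof of Lemma 3

For $\varrho>0$, define
$$r_\varrho(\omega)=\max_{|v|=1}\big[f(\varrho v,\omega)/\varrho-H(v,\omega)\big]\in[0,2L].$$
By convexity and Dini's theorem, $r_\varrho\downarrow0$ as $\varrho\downarrow0$. For $\eta>0$, let $Z$ consist of $L$, $r_\varrho$, and the values of $H(\cdot,\omega)$ on a finite $\eta$-net of the unit sphere.

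Choose $u_*$ so that $Re^{-u_*}\le\varrho$ and every $y\in\mathcal C$ with $|y|\le R$ is within $\eta$ of $e^{u_*}\mathcal X$. This is possible because the sets $e^u\mathcal X$ increase to a dense subset of $\mathcal C$.

Abbreviate $\nu_{j/n}$ to $\nu_j$. Take $\zeta\le1/(nb)$ and put $\ell_j=\tau_j\mathbb E_{\nu_j}L+\zeta$. Matching gives $\sum_{I_j}\hat\alpha_tL_t\le\ell_j$. So both $X_t=e^ux_t$ and the path travel at most $\ell_j$ during block $j$. By (1), $\sum_j\ell_j\le R-M$. Both therefore stay in the ball of radius $R$.

Fix a block. Let $X,X'$ be the rescaled iterates at its two ends, and let $y,y'$ be the corresponding path values. Put $F_t(w)=e^uf(e^{-u}w,\omega_t)$. For $w\in e^u\mathcal X$,
$$|X_{t+1}-w|^2\le|X_t-w|^2+2\hat\alpha_t\big(F_t(w)-F_t(X_t)\big)+\hat\alpha_t^2L_t^2.$$
Sum over the block, use $F_t(X_t)\ge F_t(X)-L_t\ell_j$, and take $w$ within $\eta$ of $y$. This gives
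$$\langle X'-X,X-y\rangle\le\sum_{t\in I_j}\hat\alpha_t\big(F_t(y)-F_t(X)\big)+2\eta\ell_j+\tfrac32\ell_j^2.$$
Since $X\in\mathcal C$, differentiating $|y(s)-X|^2$ and using (4) similarly gives
$$\langle y'-y,y-X\rangle\le\tau_j\big(h_{\nu_j}(X)-h_{\nu_j}(y)\big)+\ell_j^2.$$
Combining the two inequalities,
$$|X'-y'|^2-|X-y|^2\le4\mathcal E_j+4\eta\ell_j+9\ell_j^2,\tag{12}$$
where $\mathcal E_j=\sup_{|w|\le R}\big|\sum_{I_j}\hat\alpha_tF_t(w)-\tau_jh_{\nu_j}(w)\big|$.

For $|w|\le R$ we have $0\le F_t(w)-H(w,\omega_t)\le Rr_\varrho(\omega_t)$. Matching on the net and the Lipschitz bounds therefore give
$$\mathcal E_j\le R\big(\tau_j\mathbb E_{\nu_j}r_\varrho+2\zeta+2\eta\ell_j\big).$$
Summing (12), the squared error at every block endpoint is at most
$$4R\sum_j\tau_j\mathbb E_{\nu_j}r_\varrho+8Rnb\zeta+(8R+4)R\eta+9R\max_j\ell_j.\tag{13}$$
Finally, for every $\lambda>0$, (1) gives
$$\sum_j\tau_j\mathbb E_{\nu_j}r_\varrho\le\frac{a+\log\mathbb Ee^{\lambda r_\varrho}}\lambda,\qquad\max_j\ell_j\le\frac{a+n^{-1}\log\mathbb Ee^{\lambda L}}\lambda+\zeta.$$
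First choose $\lambda$ large. Next choose $\varrho$ and $\eta$ small, using dominated convergence for $r_\varrho$. For every sufficiently large $n$, a small $\zeta$ then makes (13) at most $\gamma^2$. ∎

### A.2 Proof of Lemma 5

Let $\Delta=\max_{x\in\mathcal X}|x|$. Choose $A$ with $A\kappa r>\Delta^2+r^2/2$, and put $\alpha=A/N$. Convexity and sharpness give
$$|x_{t+1}|^2\le|x_t|^2-2\alpha\kappa|x_t|+2\alpha d_t+\alpha^2L_t^2,\tag{14}$$
where $d_t=l(x_t)-f(x_t,\omega_t)$ is a martingale difference with $|d_t|\le\Delta(L_t+\mathbb EL)$.

Fix $\eta>0$. By Chernoff and union bounds, there is $c>0$ such that, for large $N$, the following hold with probability at least $1-e^{-cN}$:
$$\max_{s<t\le N}\sum_{i=s}^{t-1}d_i\le\eta N,\qquad\max_{t<N}L_t\le\eta N,\qquad\sum_{t<N}L_t\le(\mathbb EL+1)N.$$
On this event, the last two terms of (14) sum over any interval to at most $2A\eta+A^2\eta(\mathbb EL+1)$. Choose $\eta$ to make this at most $r^2/2$.

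If $|x_t|>r/2$ for all $t<N$, summing (14) gives $0\le\Delta^2-A\kappa r+r^2/2$, contrary to the choice of $A$. So $|x_t|\le r/2$ for some $t<N$. Summing (14) from that time gives $|x_N|^2\le3r^2/4$. ∎
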